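# Subgroups hidden by common covariate effects in logistic mixture models

Claude

*Autonomous unpublished manuscript*

**Summary.** The number of patient subgroups is often chosen by testing a mixture regression against a somewhat larger working alternative. We study the limits of this strategy for logistic mixtures in which some coefficients are common to all subgroups. For every mixing distribution with $M\ge3$ subgroups, we construct bounded covariates under which the best fit with fewer than $M$ subgroups is a single logistic regression. The model is correctly specified, yet the likelihood ratio statistic for one against $M-1$ subgroups is exactly zero outside an event of exponentially small probability. Over all dimensions and bounded designs, the largest excess log loss that can be hidden from an $m$-subgroup alternative is $\{\kappa+o(1)\}/m$, where $\kappa=0.50922\ldots$ is Krichevskiy's constant from universal coding. The examples have a common intercept. If the intercept is subgroup-specific and the coefficients are unrestricted, one more subgroup strictly improves every imperfect best fit that exists.

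## 1. Introduction

Patients with the same diagnosis need not share the same relation between biomarkers and outcome. A finite mixture of regressions describes such differences through latent subgroups, and a predictive model built from it depends on how many subgroups are retained. When a test finds no further subgroup, one would like to know how much predictive accuracy may have been left unused.

Gao et al. (2021) considered mixtures of generalized linear models with both subgroup-specific and common covariate effects. Extending the EM test of Chen and Li (2009) and Li and Chen (2010), they test $m_0=1,2,\ldots$ subgroups against a working alternative of $2m_0$ and stop at the first non-rejection. Their theory concerns the null distribution. For power when the true number is not $2m_0$, they rely on simulations and on experience without covariates. Related tests for normal regressions were developed by Kasahara and Shimotsu (2015) and by Hao and Kasahara (2025), who note a possible loss of power when a subgroup weight tends to zero.

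The usual justification of a small working alternative goes back to Leroux (1992). If every parameter is subgroup-specific, the Kullback–Leibler divergence to the best $m$-component fit decreases strictly until the true order is reached. Chambaz (2006, Theorems 3 and 4) takes this property as a hypothesis for the consistency of stepwise order selection. Nguyen et al. (2022, Theorem 4) prove consistency of sequential tests for mixtures with no shared parameter. Approximation errors of order $1/m$ are known when likelihood ratios are bounded (Li and Barron, 2000). For logistic regression, Follmann and Lambert (1989) mixed over the intercept, and Li, Zhang and Bing (2026) recently analyzed maximum likelihood when all coefficients vary.

These results leave open what happens when effects are shared, as in the model of Gao et al. (2021). Leroux's argument moves a small weight from the fitted mixture to a true component. That move leaves the model if the fitted common coefficient is wrong.

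We show that the conclusion fails along with the argument, and we measure the failure. Any finite mixing distribution can be hidden from all smaller working alternatives by a suitable design (Theorem 1). Up to a scale factor, any nonincreasing sequence that reaches zero is a possible sequence of divergences (Theorem 2). The worst hidden loss is determined with its leading constant (Theorem 3). Finally, a subgroup-specific intercept restores Leroux's property whenever the best fit exists (Theorem 4). The negative results concern the fully maximized likelihood, so no choice of penalty, initial weights or number of EM iterations avoids them. To our knowledge these results are new.

## 2. Method

### 2.1 The framework

Let $D=(Y,X,Z)$, where $Y\in\{0,1\}$, $X\in\mathbb R^p$ has subgroup-specific effects and $Z\in\mathbb R^q$ has a common effect. With $\sigma(t)=1/(1+e^{-t})$, the model for $P(Y=1\mid x,z)$ is
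$$
\mu(x,z;\Psi,\gamma)=\int\sigma(\theta^Tx+\gamma^Tz)\,d\Psi(\theta).\tag{1}
$$
Write $f(D;\Psi,\gamma)=\mu^Y(1-\mu)^{1-Y}$, with $\theta$ in place of $\Psi$ for a point mass. Let $\mathcal M_m$ be the set of distributions on $\mathbb R^p$ with at most $m$ atoms. Coefficients and weights are unrestricted.

A *design* $\Pi$ is a distribution of $(X,Z)$ with bounded support. The data are i.i.d. and follow (1) with a finitely supported $\Psi_0$ and a coefficient $\gamma_0$. Let $\mu_0$ be the true regression function and $P_\Pi$ the law of $D$. Define
$$
\mathrm{kl}(\pi,\ell)=\pi\log\frac{\pi}{\ell}+(1-\pi)\log\frac{1-\pi}{1-\ell},
$$
$$
L_\Pi(\Psi,\gamma)=E_\Pi\,\mathrm{kl}\{\mu_0,\mu(X,Z;\Psi,\gamma)\},\qquad d_m=\inf_{\Psi\in\mathcal M_m,\ \gamma}L_\Pi(\Psi,\gamma).
$$
Thus $d_1$ is the excess log loss from ignoring heterogeneity.

### 2.2 EM test

Let $l_n$ be the log-likelihood. For $k\le m$, put
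$$
T_n(k,m)=2\Big\{\sup_{\mathcal M_m\times\mathbb R^q}l_n-\sup_{\mathcal M_k\times\mathbb R^q}l_n\Big\}.
$$
The statistic of Gao et al. (2021) adds a nonpositive penalty to the log-likelihood of a particular $2m_0$-component fit and compares the result with the null maximum. Hence, after any number $K$ of iterations,
$$
EM_n^{(K)}\le T_n(m_0,2m_0).\tag{2}
$$

The one-component loss is convex. Since $\mu_0$ is bounded away from 0 and 1, this loss has a unique minimizer once directions orthogonal to the covariates are discarded. So $d_1$ is attained, and the sample minimum converges to the population minimum by convexity. Applying the law of large numbers at fixed $m$-component parameters gives
$$
\liminf_n n^{-1}T_n(1,m)\ge2(d_1-d_m)\quad\text{almost surely}.\tag{3}
$$

We say that a design **hides the subgroups up to order $m$** if $d_1=d_m>0$ and, for some $C,c>0$ and all $n$,
$$
P\{T_n(1,m)>0\}\le Ce^{-cn}.
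$$
If this holds for some $m\ge2$, then by (2) the sequential EM test with any nonnegative critical value reports one subgroup with probability at least $1-Ce^{-cn}$. So do AIC and BIC when the search is limited to $m$ subgroups.

## 3. Asymptotic theory

This section states the results, whose proofs are in the Supplementary File. The basic example uses two common covariates and a common intercept:
$$
z=(z_1,z_2,1)^T,\qquad \gamma_0=(1,0,0)^T,\qquad \gamma^*=(0,1,0)^T.\tag{4}
$$

**Theorem 1.** *Let $p\ge1$, let $\Psi_0$ be any distribution on $\mathbb R^p$ with exactly $M\ge2$ atoms, and assume (4). There is a finitely supported design $\Pi$ that hides the subgroups up to order $M-1$, with $d_1$ attained at $(\theta,\gamma)=(0,\gamma^*)$. For every design $\Pi'$, the design $(1-\epsilon)\Pi+\epsilon\Pi'$ also hides them up to order $M-1$ when $\epsilon$ is sufficiently small.*

The subgroups may be equally weighted and far apart. Under $\Pi$, the best small model attributes the outcome entirely to $z_2$, whose true effect is zero. By (3), the likelihood ratio test against $m$ subgroups, with critical values $o(n)$, detects every alternative of order at most $m$ with $d_1>0$. Theorem 1 shows that this guarantee cannot be extended even to order $m+1$.

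The failure does not come from a lack of identifiability. Let $(X,Z_1,Z_2)$ be uniform on a ball under $\Pi'$. A finite mixture that agrees with $\mu_0$ on this ball agrees with it everywhere, by analyticity. Setting $x=0$ recovers $\gamma_0$, and deconvolution in $z_1$ recovers every projection of $\Psi_0$.

The next theorem shows that flat stretches can be placed anywhere. Its formulation is modeled on the result of Greenbaum et al. (1996) on convergence curves in numerical linear algebra.

**Theorem 2.** *Let $M\ge2$ and $e_1\ge\cdots\ge e_{M-1}>e_M=0$. There are a model (1) with $M$ equally weighted subgroups, $p=M-1$ and $q=2M-1$, a finitely supported design, and a constant $c>0$ such that $d_k=c\,e_k$ for $k=1,\ldots,M$.*

We now ask how much can be hidden. Define
$$
H_m=\sup\{d_1:\ d_1=d_m\},
$$
where the supremum is over all $p,q,\Psi_0,\gamma_0$ and all designs. For $S\sim\mathrm{Binomial}(k,\pi)$, let
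$$
\rho_k(\pi,a)=E\,\mathrm{kl}\{\pi,\ a+(1-2a)S/k\},\qquad r_k=\inf_{0<a<1}\ \sup_{0\le\pi\le1}\rho_k(\pi,a).
$$
For $N_\lambda\sim\mathrm{Poisson}(\lambda)$, let
$$
g(u,\lambda)=u+\lambda E\log\frac{\lambda}{N_\lambda+u},\qquad \kappa=\inf_{u>0}\sup_{\lambda\ge0}g(u,\lambda),
$$
with $g(u,0)=u$. This is the asymptotic minimax constant for the rules that estimate a probability by adding a constant to each count. Krichevskiy (1998) evaluated it as $0.50922\ldots$, and we take only this numerical value from his paper.

**Theorem 3.** *There is an absolute constant $c_*>0$ such that the following hold for every $m\ge3$.*

*(a) For all $p,q,\Psi_0,\gamma_0$ and every design, $d_m\le r_{m-2}$.*

*(b) For every $0<\delta<r_m/(1+r_m/c_*)$, there are $p$, $\Psi_0$ and a finitely supported design, with $z$ and $\gamma_0$ as in (4), such that $d_1=\delta$ and the subgroups are hidden up to order $m$.*

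*Consequently,*
$$
\frac{r_m}{1+r_m/c_*}\le H_m\le r_{m-2},\qquad \lim_{m\to\infty}mH_m=\kappa .
$$

Consider the test that rejects homogeneity when $T_n(1,m)>t_n$, where $0\le t_n=o(n)$. By Theorem 3 and (3), the smallest $m$ that makes it consistent against every alternative with $d_1\ge\delta$ is asymptotic to $\kappa/\delta$ as $\delta\to0$. Moreover, (a) holds whether or not the likelihood is flat. Knowing that orders $1,\ldots,m$ fit equally well therefore gives no first-order improvement in the worst-case bound on the remaining loss.

The last theorem gives a remedy.

**Theorem 4.** *Suppose that the first coordinate of $X$ equals 1, so that the intercept is subgroup-specific. If $d_k>0$ and the infimum defining $d_k$ is attained, then $d_{k+1}<d_k$. In particular, $d_1>0$ always implies $d_2<d_1$ and $\liminf_n n^{-1}T_n(1,2)>0$ almost surely.*

## 4. Discussion

With common covariate effects, a non-rejection against a small working alternative need not indicate homogeneity, however large the sample. In our examples $z_2$ behaves like a composite risk score that is exactly right on one part of the population. A fit with too few subgroups does better by using this score than by using the true covariates. Allowing the intercept to vary across subgroups removes exact flatness at the first step.

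The results have several limits. The designs are constructed and contain points of high leverage, so they do not show how often the problem occurs in practice. The loss hidden in Theorem 1 may be small, and the sharp constant uses a dimension that grows with $m$. Theorem 4 concerns the full likelihood ratio rather than an EM test with a fixed grid of weights, and it gives no lower bound on the improvement. We have not treated unattained best fits in that theorem, or other generalized linear models.

# Supplementary File

## S1. Proof of Theorems 1–4

### S1.1 Proof of Theorem 1

The design combines two parts. Part $A$ makes $(0,\gamma^*)$ better than every mixture, of any order, that makes little use of $z_1$. Part $B$ is fitted exactly by $(0,\gamma^*)$ and poorly by small mixtures that do use $z_1$. Lemmas 1–3 make this precise under (4) and are proved in Section S2.

For a distribution $Q$ of $D$, define the log loss and the gradient function of Lindsay (1983) by
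$$
\mathcal L_Q(\Psi,\gamma)=-E_Q\log f(D;\Psi,\gamma),\qquad G_Q(\theta;\vartheta,\gamma)=E_Q\frac{f(D;\theta,\gamma)}{f(D;\vartheta,\gamma)}-1 .
$$
Note that $\mathcal L_{P_\Pi}-L_\Pi$ is constant. Write $\|Q-P\|$ for the total variation distance, $\gamma=(\gamma_1,\gamma_2,\gamma_3)^T$, and
$$
\Gamma(C)=\{\gamma:\ 1+\|\gamma\|\le C|\gamma_1|\}.
$$

**Lemma 1.** *Consider distributions whose covariates lie in a fixed bounded set. Suppose that, for some $c>0$,*
$$
G_P(\theta;0,\gamma^*)\le-c\min(\|\theta\|^2,1)\quad\text{for all }\theta.\tag{S1}
$$
*Then there is $\tau>0$ such that, whenever $\|Q-P\|\le\tau$ and $\|\gamma-\gamma^*\|\le\tau$, a point mass minimizes $\mathcal L_Q(\cdot,\gamma)$ over all mixing distributions.*

**Lemma 2.** *Let $v_1,\ldots,v_p$ be a basis such that every $v_j^T\theta$ is nondegenerate under $\Psi_0$. There are a finitely supported design $A$ and constants $c_A,C_A>0$ such that $P_A$ satisfies (S1), $L_A(0,\gamma^*)=c_A$, and, for every $t>0$,*
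$$
\inf\{L_A(\Psi,\gamma):\ \Psi\text{ arbitrary},\ \gamma\notin\Gamma(C_A),\ \|\gamma-\gamma^*\|\ge t\}>c_A.\tag{S2}
$$
*If all the $v_j^T\theta$ have the same law, then $c_A$ and $C_A$ depend only on that law.*

**Lemma 3.** *Let $A$ be as in Lemma 2. Let $B$ be a finitely supported design on which $z_2=\operatorname{logit}\mu_0$, and suppose that $L_B\ge b>0$ on $\mathcal M_m\times\Gamma(C_A)$. If $0<w<b/(b+c_A)$, then $\Pi=wA+(1-w)B$ hides the subgroups up to order $m$, and $d_1=L_\Pi(0,\gamma^*)=wc_A$. For any design $\Pi'$, the design $(1-\epsilon)\Pi+\epsilon\Pi'$ also hides them up to order $m$ for all small $\epsilon$.*

Since $\mu_0$ does not involve $z_2$, we are free to set $z_2=\operatorname{logit}\mu_0$. A generic basis satisfies the hypothesis of Lemma 2. It remains to construct $B$ for $m=M-1$.

Let $\Psi_0$ have atoms $\theta_h$ and weights $\alpha_h$. Choose $v$ so that the numbers $t_h=v^T\theta_h$ are distinct, and label them $t_1<\cdots<t_M$. For $j=1,\ldots,M-1$, pick $t_j<u_j<u_j'<t_{j+1}$. Let $B_R$ be uniform on the $2(M-1)$ points
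$$
x=Rv,\qquad z_1=-Ru,\qquad z_2=\operatorname{logit}\mu_0,\qquad u\in\{u_j,u_j':1\le j<M\}.
$$
As $R\to\infty$, the value of $\mu_0$ at both $u_j$ and $u_j'$ tends to $\pi_j=\sum_{h>j}\alpha_h\in(0,1)$. In particular, $z_2$ stays bounded.

We claim that, for some $R$, the infimum of $L_{B_R}$ over $\mathcal M_{M-1}\times\Gamma(C_A)$ is positive. Otherwise there are fits in this set whose losses tend to zero as $R\to\infty$. Their fitted probabilities at $u_j$ and $u_j'$ then tend to $\pi_j$. Pass to a subsequence on which $\gamma_1$ has constant sign and all weights and component probabilities converge.

On $\Gamma(C_A)$ we have $|\gamma_1|\ge1/C_A$ and $|\gamma_2|\le C_A|\gamma_1|$. For any component, the linear predictors at design points $u<u'$ therefore differ by
$$
\gamma_1\{R(u'-u)+O(1)\},
$$
which diverges. Hence the limiting component probabilities are monotone in $u$, all in the same direction, and each lies in $(0,1)$ at no more than one design point.

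Their weighted sum takes the same value at $u_j$ and $u_j'$. By monotonicity, so does each component with positive limiting weight, and that value must then be 0 or 1. If $M\ge3$, the direction is nonincreasing because $\pi_1>\pi_2$. If $M=2$, there is only one value of $j$.

In either case, each such component is one of the $M$ sequences $j\mapsto1\{j<h\}$, $h=1,\ldots,M$. The only convex combination of these sequences that equals $(\pi_j)$ has weights $\alpha_1,\ldots,\alpha_M$. All of them are positive, which is impossible with $M-1$ components. This proves the claim, and Lemma 3 completes the proof. ∎

### S1.2 Proof of Theorem 2

Let $\Psi_0$ be uniform on $\theta_1,\ldots,\theta_M\in\mathbb R^{M-1}$, where $\theta_{hj}=\min(h,j+1)$. Its $j$th marginal has exactly $j+1$ atoms. For each $j$, introduce a pair of common covariates with true coefficients $(1,0)$. Add one common intercept with true coefficient zero.

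On block $j$ of the design, all covariates vanish except $x_j$, the $j$th pair and the intercept. These follow the design of Theorem 1 for the $j$th marginal. With at most $j$ components, the minimum loss on this block is a number $c_j>0$. It is attained with zero coefficient on $x_j$, coefficients $(0,1)$ on the pair, and zero intercept. Give block $j$ probability $c(e_j-e_{j+1})/c_j$, where $c$ is the normalizing constant.

A fit with at most $k$ components loses at least $c_j$ on every block $j\ge k$. Hence
$$
d_k\ge c\sum_{j\ge k}(e_j-e_{j+1})=c\,e_k.
$$
To attain this bound, use the true coefficients on the blocks $j<k$ and the minimizers just described on the others. The resulting vectors $(\theta_{hj}1\{j<k\})_j$ depend on $h$ only through $\min(h,k)$, so $k$ components suffice. ∎

### S1.3 Proof of Theorem 3

The limit follows from (a), (b) and the next lemma. The lemma is essentially Krichevskiy's (1998) result, and we include a proof in Section S2.

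**Lemma 4.** *As $k\to\infty$, $kr_k\to\kappa$.*

**Part (a).** We use Maurey's sampling argument (see Barron, 1993), with two extra components that keep the fit away from 0 and 1. Let $k=m-2$. In the definition of $r_k$ we may take $a<1/2$, since $\rho_k(0,a)\ge\log2$ for $a\ge1/2$, while $\sup_\pi\rho_k(\pi,a)\to\log2$ as $a\uparrow1/2$.

By Fubini's theorem there is a vector $v$ with $P(X\ne0,\ v^TX=0)=0$. Draw $\vartheta_1,\ldots,\vartheta_k$ independently from $\Psi_0$ and give each the weight $(1-2a)/k$. Add the atoms $\pm Rv$ with weight $a$ each, and take $\gamma=\gamma_0$. The fit is exact when $X=0$. Almost everywhere else, as $R\to\infty$, it tends to
$$
a+\frac{1-2a}{k}\sum_{j=1}^kV_j,\qquad V_j=\sigma(\vartheta_j^TX+\gamma_0^TZ).
$$
The loss converges by bounded convergence.

Given the covariates, the $V_j$ are independent, lie in $[0,1]$ and have mean $\mu_0$. Replace them by conditionally independent Bernoulli variables with means $V_j$. Since $\mathrm{kl}(\mu_0,\cdot)$ is convex, this cannot decrease the expected loss. Thus $d_m\le\sup_\pi\rho_k(\pi,a)$, and we minimize over $a$.

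**Part (b).** We build a design $B$ on which, for $\gamma\in\Gamma(C_A)$, each fitted component effectively observes a single coin toss.

*Step 1: a least favorable prior.* The function $(\nu,a)\mapsto\int\rho_m(\pi,a)\,d\nu(\pi)$ is affine and weakly continuous on the compact convex set of probability measures $\nu$ on $[0,1]$. It is convex and continuous in $a\in(0,1)$. The minimax theorem (Sion, 1958) therefore gives a prior $\nu$ with $\int\rho_m(\pi,a)\,d\nu\ge r_m$ for every $a$. Since $\rho_m(\pi,a)=\rho_m(1-\pi,a)$, we may take $\nu$ symmetric about $1/2$.

Let $\pi\sim\nu$, and given $\pi$ let $I_1,\ldots,I_m$ be independent Bernoulli$(\pi)$ variables. Every affine function $\ell:\{0,1\}^m\to(0,1)$ satisfies
$$
E\,\mathrm{kl}\{\pi,\ell(I_1,\ldots,I_m)\}\ge r_m.\tag{S3}
$$
Indeed, average $\ell$ over permutations of its arguments and over the reflection $\ell(I)\mapsto1-\ell(\mathbf 1-I)$. The result has the form $a+(1-2a)\sum_jI_j/m$, and by convexity its risk is no larger.

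*Step 2: the design.* Let $M$ be a large power of two and $p=M-1$. Take a Hadamard matrix of order $M$ with a column of ones, delete that column, and let $\Psi_0$ be uniform on the rows $\theta_1,\ldots,\theta_M$. Every coordinate is uniform on $\{-1,1\}$. Lemma 2, applied with the standard basis, thus gives absolute constants $c_*=c_A$ and $C_*=C_A$.

The map from $(x,z_1)$ to $\xi=(\theta_h^Tx+z_1)_{h\le M}$ is a linear bijection, so we may specify the design through $\xi$. Draw $\pi\sim\nu$ and conditionally independent Bernoulli$(\pi)$ variables $I_1,\ldots,I_{M-2}$. Set $I_{M-1}=1$ and $I_M=0$. Independently, draw $U_1,\ldots,U_M$ i.i.d. and uniform on $\{1,\ldots,N\}$. For $R\ge3$, define $B$ by
$$
\xi_h=(2I_h-1)R^{U_h},\qquad z_2=\operatorname{logit}\mu_0 .
$$
This design has finite support. Since $\mu_0=M^{-1}\sum_h\sigma(\xi_h)$ and $\xi_{M-1}>0>\xi_M$, we have $|z_2|\le\log(2M)$.

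*Step 3: each component observes one toss.* Fix any $(\Psi,\gamma)\in\mathcal M_m\times\Gamma(C_*)$. For each atom $\theta$ of $\Psi$, write
$$
\theta^Tx+\gamma_1z_1=\sum_h\beta_h\xi_h.
$$
Evaluating this linear identity at $x=0$, $z_1=1$ shows that $\sum_h\beta_h=\gamma_1$.

Let $\mathcal E$ be the event that, for every atom, any two nonzero terms among the $|\beta_h|R^{U_h}$ differ by a factor of at least $R$. This event depends only on $U$. A given pair violates the requirement with probability at most $2/N$, so $P(\mathcal E^c)\le mM^2/N$.

On $\mathcal E$, the largest term is at least $R|\gamma_1|/M$, and the others sum to at most half of it. Also,
$$
|\gamma_2z_2+\gamma_3|\le C_*|\gamma_1|\{1+\log(2M)\},\qquad|\gamma_1|\ge1/C_*.
$$
For large $R$, the linear predictor therefore has the sign of its largest term and has modulus at least $R/(2MC_*)-1-\log(2M)$.

Given $\epsilon>0$, we can thus choose $R$, independently of $(\Psi,\gamma)$, so that $\sigma(-R)\le\epsilon$ and the following holds on $\mathcal E$. Each component probability is within $\epsilon$ of $I_h$ or of $1-I_h$, where the index $h$ and the choice between the two depend only on $U$. Let $\mathcal S$ be the set of these at most $m$ indices.

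Given $U$, the fitted probability $\mu$ is then within $\epsilon$ of a $[0,1]$-valued affine function $\ell_0$ of $(I_h)_{h\in\mathcal S}$. Put $\ell=(\ell_0+\epsilon)/(1+2\epsilon)$. Then
$$
\mu\le(1+2\epsilon)\ell,\qquad1-\mu\le(1+2\epsilon)(1-\ell).\tag{S4}
$$

*Step 4: the loss.* The response can be generated by drawing $J$ uniformly from $\{1,\ldots,M\}$, setting $Y=I_J$, and flipping it with probability $\sigma(-R^{U_J})$. Let $\mathcal F$ be the event that $\mathcal E$ occurs, $J\notin\mathcal S\cup\{M-1,M\}$, and there is no flip. Then
$$
P(\mathcal F^c)\le mM^2/N+(m+2)/M+\epsilon.
$$

The triple consisting of $U$, $J$ and the flip indicator is independent of $(\pi,I)$. Condition on any value of this triple in $\mathcal F$. Given $\pi$, the response is then Bernoulli$(\pi)$ and independent of $\ell$. Write $\mathrm{ent}(\cdot)$ for the binary entropy. By (S3) and (S4), the conditional expected log loss is at least $E\,\mathrm{ent}(\pi)+r_m-2\epsilon$. Since the log loss is nonnegative outside $\mathcal F$,
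$$
L_B(\Psi,\gamma)\ge P(\mathcal F)\{E\,\mathrm{ent}(\pi)+r_m\}-2\epsilon-E\,\mathrm{ent}(\mu_0).
$$

By concavity, $E\,\mathrm{ent}(\mu_0)\le E\,\mathrm{ent}\{E(\mu_0\mid\pi)\}$. Moreover, $|E(\mu_0\mid\pi)-\pi|\le2/M+\epsilon$, and the entropy is uniformly continuous. Given $b<r_m$, choose in turn $M$ large, $\epsilon$ small, $N$ large and $R$ large. We obtain $L_B\ge b$ on all of $\mathcal M_m\times\Gamma(C_*)$.

Lemma 3 now gives a hiding design with any prescribed $d_1\in(0,\ bc_*/(b+c_*))$. Letting $b\uparrow r_m$ proves (b). ∎

### S1.4 Proof of Theorem 4

Direct calculation gives
$$
\sigma(\eta+u)+\sigma(\eta-u)-2\sigma(\eta)=-2\sigma'(\eta)W(u,\eta),\qquad W(u,\eta)=\frac{(\cosh u-1)\sinh\eta}{\cosh u+\cosh\eta}.\tag{S5}
$$
Since $\int_0^\infty(\cosh u+\cosh\eta)^{-1}du=\eta/\sinh\eta$, it follows that
$$
\int_0^\infty\frac{\sigma(\eta+u)+\sigma(\eta-u)-2\sigma(\eta)}{\cosh u-1}\,du=-2\eta\,\sigma'(\eta).\tag{S6}
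$$
This is an infinitesimal form of the classical self-decomposability of the logistic law (see Steutel and van Harn, 2004).

Suppose that $(\Psi,\gamma)$ attains $d_k$ and that $d_{k+1}=d_k$. We show that $d_k=0$. Let $\Psi$ have atoms $\theta_h$ and positive weights $\alpha_h$, and let $\mu$ be the fitted probability. Put
$$
\eta_h=\theta_h^TX+\gamma^TZ,\qquad\omega=\frac{\mu_0-\mu}{\mu(1-\mu)},\qquad G(\theta)=E[\omega\{\sigma(\theta^TX+\gamma^TZ)-\mu\}].
$$
The covariates and $\omega$ are bounded, which justifies the interchanges below.

Moving a small weight to a new atom $\theta$ cannot reduce the loss, so $G\le0$ everywhere. Since $\sum_h\alpha_hG(\theta_h)=0$, every $G(\theta_h)$ is zero. Stationarity under a common rescaling of all coefficients gives $\sum_h\alpha_hE\{\omega\eta_h\sigma'(\eta_h)\}=0$. Let $e$ be the coordinate vector of the intercept. By (S6),
$$
\sum_h\alpha_h\int_0^\infty\frac{G(\theta_h+ue)+G(\theta_h-ue)}{\cosh u-1}\,du=0 .
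$$
As $G$ is continuous and nonpositive, $G(\theta_1+ue)=0$ for all real $u$.

Next use $\int_{\mathbb R}\{\sigma(u+s)-\sigma(u+t)\}\,du=s-t$. For any $v\in\mathbb R^p$,
$$
\int_{\mathbb R}G(\theta_1+v+ue)\,du=\int_{\mathbb R}\{G(\theta_1+v+ue)-G(\theta_1+ue)\}\,du=E(\omega\,v^TX).
$$
The left side is nonpositive and the right side is linear in $v$. Both must vanish, so $G\equiv0$.

Differentiating along $e$ gives $E\{\omega\,\sigma'(u+\theta^TX+\gamma^TZ)\}=0$ for all $u$ and $\theta$. The Fourier transform of $\sigma'$ has no real zeros, so
$$
E[\omega\exp\{it(\theta^TX+\gamma^TZ)\}]=0\quad\text{for all }t,\theta.
$$
The frequencies $(t\theta,t)$ are dense in $\mathbb R^{p+1}$. Hence $E(\omega\mid\mathcal G)=0$, where $\mathcal G$ is generated by $(X,\gamma^TZ)$. Since $\mu$ is $\mathcal G$-measurable, $E(\mu_0\mid\mathcal G)=\mu$.

Finally, stationarity in $\gamma$ along the direction $\gamma_0$ gives
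$$
0=E\Big\{\omega\,\gamma_0^TZ\sum_h\alpha_h\sigma'(\eta_h)\Big\}
=E\Big\{\frac{\sum_h\alpha_h\sigma'(\eta_h)}{\mu(1-\mu)}\operatorname{cov}(\mu_0,\gamma_0^TZ\mid\mathcal G)\Big\}.
$$
For fixed $X$, $\mu_0$ is a strictly increasing function of $\gamma_0^TZ$. The conditional covariance is therefore nonnegative, and it vanishes only when $\mu_0$ is conditionally constant. Thus $\mu_0=E(\mu_0\mid\mathcal G)=\mu$ almost surely, and $d_k=0$.

The last assertion follows because $d_1$ is attained and (3) holds. ∎

## S2. Proof of Lemmas 1–4

### S2.1 Proof of Lemma 1

Write $G_0=G_P(\cdot;0,\gamma^*)$. Since $G_0(0)=0$, condition (S1) shows that $G_0$ has zero gradient and a negative definite Hessian at 0. It also shows that $E_P(XX^T)$ is nonsingular, for otherwise $G_0$ would vanish on a line. In general,
$$
\nabla_\theta G_Q(\theta;\vartheta,\gamma)\big|_{\theta=\vartheta}=-\nabla_\vartheta\mathcal L_Q(\vartheta,\gamma).
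$$
Thus 0 is the unique minimizer of the strictly convex function $\vartheta\mapsto\mathcal L_P(\vartheta,\gamma^*)$.

As $(Q,\gamma)\to(P,\gamma^*)$, the convex functions $\vartheta\mapsto\mathcal L_Q(\vartheta,\gamma)$ converge locally uniformly. They therefore eventually have minimizers $\vartheta$, and these tend to 0. The covariates are bounded, as are $\sigma$ and its first three derivatives, and $f(D;\vartheta,\gamma)$ stays away from zero. Hence $G_Q(\cdot;\vartheta,\gamma)$ and its Hessian converge to those of $G_0$, uniformly on $\mathbb R^p$.

Fix a closed ball around 0 on which the Hessian of $G_0$ is negative definite. For $(Q,\gamma)$ close enough to $(P,\gamma^*)$, the function $G_Q(\cdot;\vartheta,\gamma)$ is concave on this ball, with zero value and zero gradient at the interior point $\vartheta$. By (S1) it is negative outside the ball. It is therefore nonpositive everywhere. Since $\log t\le t-1$, every $\Psi$ satisfies
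$$
\mathcal L_Q(\vartheta,\gamma)-\mathcal L_Q(\Psi,\gamma)\le\int G_Q(\theta;\vartheta,\gamma)\,d\Psi(\theta)\le0.\qquad∎
$$

### S2.2 Proof of Lemma 2

First let $p=1$. Losses, scores and gradient functions are linear in the design, so we use unnormalized masses until the end.

*(1) Cells.* For $0<\pi<1$, let $\zeta(x,\pi)$ solve $\int\sigma(\theta x+\zeta)\,d\Psi_0(\theta)=\pi$. It is increasing in $\pi$. The *cell* $(x,\pi,\eta)$ is the distribution of
$$
(X,Z_1,Z_2)=s\,\big(s'x,\ \zeta(s'x,\pi),\ \eta\big),
$$
where $s$ and $s'$ are independent uniform signs. Put
$$
\delta=\pi-\sigma(\eta),\qquad\bar\zeta=\tfrac12\{\zeta(x,\pi)+\zeta(-x,\pi)\}.
$$
On a cell, $\mu_0-\sigma(Z_2)=s\delta$. The expected one-component score for $(\theta,\gamma_1,\gamma_2,\gamma_3)$ at $(0,\gamma^*)$ is therefore $\delta\,(0,\bar\zeta,\eta,0)$. By (S5), the gradient function of the cell is
$$
E\frac{\{\mu_0-\sigma(Z_2)\}\{\sigma(\theta X+Z_2)-\sigma(Z_2)\}}{\sigma'(Z_2)}=-\delta\,W(\theta x,\eta).
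$$

We use two elementary bounds. For an absolute constant $c_0>0$,
$$
W(u,1)\ge c_0\min(u^2,1),
$$
and
$$
0\le\partial_\eta W(u,\eta)=\frac{(\cosh u-1)(1+\cosh u\cosh\eta)}{(\cosh u+\cosh\eta)^2}\le\cosh\eta\,\min(u^2,1).
$$

*(2) Five cells.* Choose $t_3<t_2$ strictly between two consecutive atoms of $\Psi_0$. For $R\ge1$ and $i=2,3$, put $\pi_i=\int\sigma\{R(\theta-t_i)\}\,d\Psi_0(\theta)$, and set
$$
\eta_2=\operatorname{logit}\pi_2-e^{-R},\qquad\eta_3=\operatorname{logit}\pi_3+e^{-R}.
$$
Then $\pi_2<\pi_3$, and both converge exponentially fast to the same point of $(0,1)$ as $R\to\infty$. So $\eta_2$ and $\eta_3$ are bounded, and $R^2(\eta_3-\eta_2)\to0$.

Give each of cells 1–4 below the mass $1/|\delta|$, with $\delta$ computed for that cell, and give cell 5 a mass $\Lambda\ge1$. Here $(S_1,S_2)$ is the total score of cells 1–3.

| Cell | $(x,\pi,\eta)$ | Sign of $\delta$ | Score for $(\gamma_1,\gamma_2)$ | Gradient function |
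|---|---|---|---|---|
| 1 | $(1,\sigma(2),1)$ | $+$ | $(\bar\zeta_1,1)$ | $-W(\theta,1)$ |
| 2 | $(R,\pi_2,\eta_2)$ | $+$ | $(\bar\zeta_2,\eta_2)$ | $-W(R\theta,\eta_2)$ |
| 3 | $(R,\pi_3,\eta_3)$ | $-$ | $-(\bar\zeta_3,\eta_3)$ | $W(R\theta,\eta_3)$ |
| 4 | $(0,\sigma(-S_1),-S_2)$ | $+$ | $-(S_1,S_2)$ | $0$ |
| 5 | $(0,\sigma(1),1)$ | $0$ | $(0,0)$ | $0$ |

The sign in row 4 requires $S_1<S_2$. Since $\zeta(R,\pi_i)=-Rt_i$ and $\zeta(-R,\cdot)$ is increasing,
$$
\bar\zeta_2-\bar\zeta_3\le-R(t_2-t_3)/2.
$$
Thus $S_1\to-\infty$ while $S_2\to1$, and the requirement holds for large $R$.

By the bound on $\partial_\eta W$, cells 2 and 3 together add at most $o(1)\min(\theta^2,1)$ to the gradient function, uniformly in $\theta$. Fix $R$ so large that $S_1<S_2$ and the total gradient function is at most $-\tfrac12c_0\min(\theta^2,1)$.

Call the resulting measure $A_\Lambda$. It satisfies (S1), and its total score at $(0,\gamma^*)$ is zero. The loss $L^*=L_{A_\Lambda}(0,\gamma^*)$ is positive and does not depend on $\Lambda$.

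*(3) Proof of (S2).* The covariates of cells 1, 4 and 5 span $\mathbb R^4$. The one-component loss under $A_1$ is therefore strictly convex, with its minimum $L^*$ at $(0,\gamma^*)$. Lemma 1, applied to $A_1$ after normalization, gives $\tau>0$ such that, for all $\Psi$ and all $\|\gamma-\gamma^*\|\le\tau$,
$$
L_{A_\Lambda}(\Psi,\gamma)\ge L_{A_1}(\Psi,\gamma)\ge\min_\theta L_{A_1}(\theta,\gamma).
$$
The right side exceeds $L^*$ by a fixed positive amount when $\|\gamma-\gamma^*\|\ge t$.

The loss on cell 5 depends only on $(\gamma_1+\gamma_2,\gamma_3)$. It is bounded away from zero outside any neighborhood of $(1,0)$. Choose $\Lambda$ so that this cell alone contributes more than $L^*+1$ unless
$$
|\gamma_1+\gamma_2-1|\le\tau/4\quad\text{and}\quad|\gamma_3|\le\tau/4 .
$$
If these two inequalities hold and $\|\gamma-\gamma^*\|>\tau$, then $|\gamma_1|>\tau/4$. In that case
$$
1+\|\gamma\|\le2+2|\gamma_1|+\tau/2\le(4+8/\tau)|\gamma_1|.
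$$
Normalizing $A_\Lambda$ proves the lemma for $p=1$, with $C_A=4+8/\tau$.

*(4) General $p$.* Apply this construction to the law of each $v_j^T\theta$, replace the scalar covariate $x$ by $xv_j$, and average the $p$ designs. On the $j$th design, a mixing distribution acts only through its projection on $v_j$. Take $c_A$ to be the average and $C_A$ the maximum of the corresponding constants. Then (S2) follows by averaging, and (S1) holds because the $v_j$ form a basis. If the projected laws coincide, the same one-dimensional construction serves for every $j$. ∎

### S2.3 Proof of Lemma 3

Write $P=P_\Pi$. The fit $(0,\gamma^*)$ is exact on $B$, so $B$ contributes nothing to its loss or to its gradient function. Hence $L_\Pi(0,\gamma^*)=wc_A$, and $P$ satisfies (S1). Take $\tau$ from Lemma 1 for a bounded set containing the supports of $\Pi$ and $\Pi'$.

On $\mathcal M_m\times\Gamma(C_A)$ we have $L_\Pi\ge(1-w)b>wc_A$. Outside $\Gamma(C_A)$ we use $L_\Pi\ge wL_A$ and (S2), together with continuity at $\gamma=\gamma^*$. It follows that $d_1=d_m=wc_A$ and that, for some $\Delta>0$,
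$$
\mathcal L_P(\Psi,\gamma)\ge\mathcal L_P(0,\gamma^*)+\Delta\qquad(\Psi\in\mathcal M_m,\ \|\gamma-\gamma^*\|\ge\tau).\tag{S7}
$$

Let $p_*$ be the smallest atom probability of $P$. If $\|Q-P\|\le t<p_*$, then $Q\ge(1-t/p_*)P$. Since the log loss is nonnegative, $\mathcal L_Q\ge(1-t/p_*)\mathcal L_P$ at all parameter values. On the other hand, $\mathcal L_Q(0,\gamma^*)=\mathcal L_P(0,\gamma^*)+O(t)$.

For small $t$, every fit covered by (S7) is therefore worse under $Q$ than $(0,\gamma^*)$. Lemma 1 handles the remaining values of $\gamma$. So there is $\epsilon_0\in(0,1)$ such that
$$
\inf_{\mathcal M_m\times\mathbb R^3}\mathcal L_Q=\inf_{\mathcal M_1\times\mathbb R^3}\mathcal L_Q\qquad\text{whenever }\|Q-P\|\le2\epsilon_0.\tag{S8}
$$

Now take the design $(1-\epsilon)\Pi+\epsilon\Pi'$ with $0\le\epsilon\le\epsilon_0$. Applying (S8) to the law of $D$ gives $d_1=d_m$, and this value is at least $(1-\epsilon)wc_A>0$. For the empirical distribution $Q_n$,
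$$
\|Q_n-P\|=\sum_{\text{atoms }a\text{ of }P}\big(P\{a\}-Q_n\{a\}\big)_+ .
$$
The sum is finite, and its population counterpart is at most $\epsilon_0$. By Hoeffding's inequality, it exceeds $2\epsilon_0$ with probability at most $Ce^{-cn}$. Outside that event, (S8) says that $T_n(1,m)=0$. ∎

### S2.4 Proof of Lemma 4

Let $\psi(s,t)=s\log(s/t)-s+t$, so that $0\le\psi(s,t)\le(s-t)^2/t$ and $g(u,\lambda)=E\psi(\lambda,N_\lambda+u)$. For $\ell=a+(1-2a)S/k$,
$$
k\,\mathrm{kl}(\pi,\ell)=\psi(k\pi,k\ell)+\psi(k-k\pi,\ k-k\ell).\tag{S9}
$$

Fix $u>0$ and take $a=u/k$. For large $k$, we have $|k\ell-S|\le u$ and $k\ell\ge\min(u,1/2)(1+S)$. The standard binomial bounds
$$
E(S-k\pi)^8=O\{(1+k\pi)^4\},\qquad E(1+S)^{-4}=O\{(1+k\pi)^{-4}\}
$$
and the Cauchy–Schwarz inequality show that the first term in (S9) has bounded second moment, uniformly in $\pi$ and large $k$. By symmetry, so does the second.

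Consider any sequence $\pi_k\le1/2$, and pass to a subsequence with $k\pi_k\to\lambda\in[0,\infty]$. If $\lambda<\infty$, then (S9) converges in law to $\psi(\lambda,N_\lambda+u)$, and its mean tends to $g(u,\lambda)$. If $\lambda=\infty$, it converges in law to $\chi_1^2/2$, and its mean tends to $1/2$. The same argument for Poisson variables gives $g(u,\lambda)\to1/2$ as $\lambda\to\infty$. Hence $\limsup kr_k\le\sup_\lambda g(u,\lambda)$ for every $u$, and so $\limsup kr_k\le\kappa<\infty$.

Conversely, choose $a_k$ with $k\sup_\pi\rho_k(\pi,a_k)=kr_k+o(1)$. Since $\rho_k(0,a)\ge a$, the sequence $ka_k$ is bounded. Along a subsequence realizing $\liminf kr_k$, we may assume that $ka_k\to u\ge0$. Taking $\pi=\lambda/k$ in (S9) and applying Fatou's lemma gives
$$
\liminf kr_k\ge E\psi(\lambda,N_\lambda+u)\quad\text{for every }\lambda\ge0 .
$$
The right side is infinite if $u=0<\lambda$. Therefore $u>0$, and $\liminf kr_k\ge\kappa$. ∎
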